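# The Approximation Rate of Softmax Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well softmax Transformers with $P$ nonzero weights and $L$ layers approximate $r$-smooth functions of $D$ variables. For every depth between a constant and $P^{1-\kappa}$, the worst-case error has exact order $(PL\log P)^{-r/D}$. Attention-only networks attain this rate at unit temperature. Feed-forward layers, residual connections, normalization, masks, and weights as large as $\exp(\mathrm{poly}(P))$ do not improve it. The lower bound rests on a capacity estimate that is linear in the depth, proved by complex-analytic methods. We also characterize the cost of each individual target: it equals the size of an arithmetic circuit for that target, up to a factor polylogarithmic in the size and the bit precision.

## 1 Introduction

Hu, Lu, Lee and Liu [1] translate ReLU networks into attention-only softmax Transformers. Each ReLU construction then gives an upper bound on the cost of attention. They ask what that cost intrinsically is, and in particular for matching lower bounds.

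A translation in one direction cannot answer this question. Attention multiplies and exponentiates, so it might be far more efficient than any network it simulates.

The usual lower-bound tools leave polynomial gaps. The VC bound of Karpinski and Macintyre [2] is of order $P^4$. Covering the parameter space gives $PL^2\log(PB)$, where $B$ bounds the weights. Replacing softmax by polynomials also costs $PL^2$, because degrees multiply from layer to layer. Bit-extraction constructions store only about $PL\log P$ bits.

We show that $PL\log P$ is the correct value, and we prove a converse to the translation theorem.

**Contributions.**

- **The exact rate (Theorem 4.1).** We give upper and lower bounds for every smoothness, depth and $L^q$ norm. For weights up to $\exp(\mathrm{poly}(P))$, they match up to constants when $L\le P^{1-\kappa}$, and up to a logarithmic factor at larger depths.
- **Capacity linear in depth (Theorem 4.2).** At fixed margin, the logarithm of the number of distinguishable Transformers on $M$ inputs is $O(PL\log(MP\log B))$. Weights and temperature enter only through $\log\log B$.
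- **A two-way translation (Theorem 4.3).** Transformers and circuits over $\{+,\times,\mathrm{ReLU}\}$ simulate each other in nearly the same size. As one consequence, every primitive of [1] has size $O(\log\log(1/\epsilon))$.

Our lower bounds need some bound on the weights. The exponents remain sharp up to $B=\exp(\exp(P^{o(1)}))$. We do not settle the case $B=\infty$.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the models. Section 4 states the theorems, Section 5 draws consequences, and Section 6 sketches the capacity bound. Section 7 concludes. The appendices contain the proofs.

## 2 Related Work

**Upper bounds for Transformers.** Besides [1], recent work gives rates for Hölder targets [3, 4, 5] and transfers rates from feed-forward networks [6, 7]. The exponent in [6] is optimal under the additional requirement that the weights depend continuously on the target. We make no such requirement.

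**Lower bounds and capacity.** The closest work is by He, Jiao, Lu and Yang [5]. They derive a lower bound for softmax Transformers from a VC estimate and note that it does not match their upper bound. Dooley et al. [8] also bound the VC dimension by the method of [2].

Yang, Srebro and Li [9] obtain nearly tight bounds, linear in depth, for *hard* attention. They set softmax aside because it contains a sigmoid. Bartlett et al. [10] prove the bound $O(PL\log P)$ for ReLU networks, but their layerwise count acquires a term $PL^2$ for piecewise polynomial activations.

Our proof adapts Gromov's idea of bounding separated sets by the volume of a complex graph [11]. It also uses a mass estimate of Chern–Levine–Nirenberg type [12, Ch. III].

**Constructions.** Bit extraction comes from [13]. It gives optimal or nearly optimal ReLU rates in [14, 15, 16, 17], and our upper bound follows that approach. Simulating products by sigmoids is classical [18]. Computing exponentials by the arithmetic–geometric mean is due to Brent and Salamin; see [19, 20].

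## 3 Preliminaries

**Notations.** Inputs are $X\in\mathbb R^{d\times n}$. Put $D=dn$ and $N=n+1$. Unless stated otherwise, the domain is $[0,1]^{d\times n}$. The norm $\|Z\|$ of a matrix is its largest absolute entry. Constants $c$ and $C$, and those in $O(\cdot)$, depend only on $d$, $n$ and the smoothness $r$. We assume $P\ge2$, $L\le P$ and $B\ge3$.

**Definition 3.1 (Transformer classes).** As in [1], the initial state has $N$ columns and consists of $[X\ \ 0]$ stacked above $I_N$. States may be padded with zero rows. An *attention layer* is

$$Z\mapsto \rho Z+\sum_h W_V^{(h)}Z\,\mathrm{Softmax}\big(\lambda (W_K^{(h)}Z)^\top W_Q^{(h)}Z\big),\qquad \rho\in\{0,1\}.$$

Softmax acts on columns. A mask may restrict each column to a nonempty set of tokens. A *token-wise layer* maps each column by

$$z\mapsto \rho z+U_2\,\psi(U_1z+c_1)+c_2,$$

where $\psi$ is ReLU or the normalization $y\mapsto y/\sqrt{1+\|y\|_2^2}$. The output is a designated entry of the last state.

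The class $\mathcal T^+(P,L,B)$ contains the networks with at most $L$ layers and $P$ nonzero weights, in which $\lambda$ and all weights have magnitude at most $B$. The subclass $\mathcal T(P,L,B)$ uses only unmasked attention layers with $\rho=0$ and $\lambda=1$. It is the model of [1] at unit temperature.

**Definition 3.2 (Circuits).** A *circuit* is an acyclic graph whose gates compute a real affine combination, a product of two values, or a ReLU. Its *size* counts gates and wires. It has *height* $R\ge3$ if its coefficients, inputs and gate values are at most $R$ in magnitude on the domain. It is *layered* if every wire joins consecutive levels.

**Definition 3.3 (Targets).** Let $r>0$ and $k=\lceil r\rceil$. The class $\mathcal H^r$ consists of functions on $[0,1]^D$ whose derivatives of order less than $k$ are bounded by $1$, and whose derivatives of order $k-1$ are $(r-k+1)$-Hölder with constant $1$. Put

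$$E_q(\mathcal G)=\sup_{f\in\mathcal H^r}\ \inf_{g\in\mathcal G}\ \|f-g\|_{L^q}.$$

For integer $r$, the class $\mathcal H^r$ is the Sobolev ball of [1], up to equivalence of norms.

## 4 Main Results

**Theorem 4.1 (Approximation rate).** There are $c,C_0>0$ such that, for $C_0\le L\le P$ and $B\ge P^{C_0}$,

$$c\,\big(PL\log(P\log B)\big)^{-r/D}\le E_1\big(\mathcal T^+(P,L,B)\big)\le E_\infty\big(\mathcal T(P,L,B)\big)\le C_0\big(PL\log(2P/L)\big)^{-r/D}.$$

The first inequality holds for all $L\le P$ and $B\ge3$. The networks in the last inequality have width and head count $O(P/L)$.

In particular, fix $\kappa>0$ and $C_1$. If also $L\le P^{1-\kappa}$ and $B\le\exp(P^{C_1})$, then both classes have error

$$\Theta\big((PL\log P)^{-r/D}\big)$$

in every $L^q$, $1\le q\le\infty$. Here the constants also depend on $\kappa$ and $C_1$.

*Proof.* See Appendix C. ∎

The lower bound follows from a capacity estimate. Fix inputs $X_1,\dots,X_M$, possibly repeated, and real levels $c_1,\dots,c_M$. Call two functions *$\gamma$-separated* if, at some $X_i$, one is at least $c_i+\gamma$ and the other is at most $c_i-\gamma$.

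**Theorem 4.2 (Capacity).** Let $0<\gamma\le1$. If $\mathcal T^+(P,L,B)$ contains $J$ pairwise $\gamma$-separated functions, then

$$\log J\le C\,PL\,\log\big(MP\log(B/\gamma)\big).$$

*Proof.* See Section 6 for a sketch and Appendix A for the proof. ∎

The upper bound uses the first half of the next theorem.

**Theorem 4.3 (Two-way translation).** Let $0<\epsilon<1$.

**(a)** Consider a circuit of size $S$, depth $T$ and height $R$ on any domain. It may also contain exponential gates. For each integer $t\ge1$, it is uniformly $\epsilon$-approximated by a residual attention-only network with $\lambda=1$ and

$$L=O(T+t),\qquad P=O(S+t),\qquad B\le C(SR/\epsilon)^{CT/t}.$$

If the circuit is layered with levels of size at most $w$, the network can be taken in $\mathcal T$, with width and head count $O(w)$.

**(b)** Let $g\in\mathcal T^+(P,L,B)$ and $\omega=\log(P\log(B/\epsilon))$. Then $g$ is uniformly $\epsilon$-approximated by a circuit, without exponential gates, of size $O(P\omega^3)$ and height $\exp(\exp(O(\omega)))$.

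*Proof.* See Appendix B. ∎

Taking $t=T$ in (a) preserves size and depth up to constants and gives polynomially bounded weights. In (b), a deep network may need $L^2\log(PB)$ bits of internal precision. The overhead depends only on the logarithm of that number.

## 5 Implications

### 5.1 The Smallest Universal Approximator

**Corollary 5.1.** For $0<\epsilon<1/2$, attention-only networks with constant width, constantly many heads and $O(\epsilon^{-D/(2r)})$ layers approximate $\mathcal H^r$ uniformly within $\epsilon$. Conversely, networks in $\mathcal T^+$ of any shape, with $B\le\exp(\mathrm{poly}(P))$, need

$$P=\Omega\big(\epsilon^{-D/(2r)}/\sqrt{\log(1/\epsilon)}\big).$$

*Proof.* Take $L=P$ in Theorem 4.1. ∎

For comparison, the universal approximator of [1] uses $O(\epsilon^{-D/r}\log(1/\epsilon))$ heads per layer and a quasi-polynomial inverse temperature.

### 5.2 The Cost of an Individual Target

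Let $\mathrm{Att}(f,\epsilon,\omega)$ be the least $P$ for which a network in $\mathcal T^+$ with $\log(P\log(B/\epsilon))\le\omega$ approximates $f$ uniformly within $\epsilon$. Define $\mathrm{Cir}(f,\epsilon,\omega)$ in the same way for circuits, with size and height in place of $P$ and $B$.

**Corollary 5.2.** For every $f$ and every $0<\epsilon\le1/2$,

$$\mathrm{Att}(f,2\epsilon,C\omega)\le C\,\mathrm{Cir}(f,\epsilon,\omega),\qquad \mathrm{Cir}(f,2\epsilon,C\omega)\le C\omega^3\,\mathrm{Att}(f,\epsilon,\omega).$$

*Proof.* Apply Theorem 4.3, with $t=T$ in part (a). ∎

Up to the factor $\omega^3$, a size bound for attention on a specific target is therefore the same as a circuit bound for that target. This holds for both upper and lower bounds.

### 5.3 Primitives

**Proposition 5.3.** Fix $C_X\ge1$ and let $\delta=1/\epsilon\ge4$. Networks in $\mathcal T$ with constant width, constantly many heads and weights $\mathrm{poly}(\delta)$ approximate the following targets within $\epsilon$. Constants may depend on $C_X$.

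| Target | Depth and width in [1] | Depth and size here |
|---|---|---|
| Product of entries on $[-C_X,C_X]^D$, $D\ge2$ | $O(\log\delta)$, $O(1)$ | $O(1)$ |
| $e^{-x/2}$ on $[0,C_X]$ | $O(\log^2\delta)$, $O(\log\delta)$ | $O(1)$ |
| $1/x$ and $\sqrt x$ on $[\epsilon,1/\epsilon]$ | $O(\log^2\delta)$, $O(\log^3\delta)$ | $O(\log\log\delta)$ |
| $\sqrt{1-e^{-x}}$ on $[\epsilon,C_X]$ | $O(\log^2\delta)$, $O(\log^3\delta)$ | $O(\log\log\delta)$ |

Every ReLU network for one of these targets has size $\Omega(\log\delta)$.

*Proof.* Apply Theorem 4.3(a) with $t=T$. The first two targets are circuits of constant size. For the others, use the circuit $G(x)\approx x^{-1/2}$ of Lemma B.1 with $m=O(\log\delta)$. Then $G(x)^2\approx 1/x$ and $xG(x)\approx\sqrt x$. For the last target, note that $1-e^{-x}\ge\epsilon/2$.

A ReLU network with $U$ units has at most $2^U$ affine pieces on a segment. Each target has second derivative bounded away from zero on some fixed segment. The error is therefore at least $c\,4^{-U}$. ∎

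## 6 Proof Sketch of Theorem 4.2

**Step 1: Complexify the weights.** Once the branch of every ReLU is fixed, the network is holomorphic in its weights on an explicit domain. We map that domain into a high-dimensional space by recording the input of every nonlinear gate.

**Step 2: Count by volume.** A complex submanifold through the center of a ball has at least the volume of a flat disc. Each branch pattern realized by real weights thus contributes a fixed amount of volume.

**Step 3: Pay once per layer.** A new layer multiplies the total volume by at most $\mathrm{poly}(M,P,\log(B/\gamma))^P$, provided we shrink the domains slightly. The estimate uses the magnitude of the new gate inputs and ignores their degree. This removes the second factor of $L$. Random ReLU thresholds prevent different branch patterns from counting the same volume many times.

## 7 Concluding Remarks

On smoothness classes, softmax attention obeys the same size–depth law as ReLU networks. On individual targets, it behaves like an arithmetic circuit and can be exponentially smaller.

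**Limitations and future directions.** The context length is fixed throughout. A logarithmic gap remains when $L=P^{1-o(1)}$. With no bound at all on the weights our argument gives nothing, and the gap left by [2] remains open.

---

# Appendix

## A Proof of the Capacity Theorem

### A.1 Auxiliary Lemmas

**Lemma A.1 (Stability).** There are $R_0=(PB)^{O(L)}$ and $\Lambda=(PB)^{O(L^2)}$ with the following properties. All states of a network in $\mathcal T^+(P,L,B)$ have norm at most $R_0$. If each layer is replaced by a map within $\xi\le1/\Lambda$ of it on $\{\|Z\|\le R_0+1\}$, then every state changes by at most $\Lambda\xi$.

*Proof.* Softmax columns are probability vectors, so every layer $F$ satisfies $\|F(Z)\|\le(PB)^C(1+\|Z\|)$. This gives $R_0$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Both choices of $\psi$ are $1$-Lipschitz in $\ell_2$, and the logits are quadratic in $Z$. Hence $F$ has Lipschitz constant $\Lambda_0=(PB)^{O(L)}$ on the stated ball.

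The state errors satisfy $e_j\le\Lambda_0e_{j-1}+\xi$ as long as $e_{j-1}\le1$. Take $\Lambda=L\Lambda_0^L$. ∎

Write $dd^c=\frac{i}{2\pi}\partial\bar\partial$, and write $|\cdot|$ for the Euclidean norm. A smooth real function $v$ is *plurisubharmonic* (psh) if $dd^cv\ge0$. We use three standard facts [12, Chs. I and III].

- **(F1)** If $0\le\alpha\le\beta$ are $(1,1)$-forms on $\mathbb C^p$, then $0\le\alpha^p\le\beta^p$.
- **(F2)** There is a smooth convex function $\widetilde\max(s,t)$, nondecreasing in each variable, that equals $\max(s,t)$ when $|s-t|\ge1$. It maps pairs of psh functions to psh functions.
- **(F3, Lelong)** Let $Y$ be a closed $p$-dimensional complex submanifold of an open ball of radius $\tau$. If $Y$ contains the center, then $\int_Y(dd^c|\zeta|^2)^p\ge\tau^{2p}$.

Define the half-strips

$$\Sigma_\tau=\{\zeta\in\mathbb C:\ \mathrm{Re}\,\zeta>-\tau,\ |\mathrm{Im}\,\zeta|<\tau\}.$$

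**Lemma A.2 (Mass comparison).** Let $\Omega\subset\mathbb C^p$ be open and let $\Phi:\Omega\to\Sigma_{1/2}^q$ be holomorphic. Assume that $\Omega(\tau)=\Phi^{-1}(\Sigma_\tau^q)$ is relatively compact in $\Omega$ for every $\tau<1/2$. Let $v$ be smooth and psh on $\Omega$, with $0\le v\le V$. If $0<\tau<\tau+s<1/2$, then

$$\int_{\Omega(\tau)}\big(dd^c(|\Phi|^2+v)\big)^p\le\Big(\frac{C(V+1)}{s^2}\Big)^p\int_{\Omega(\tau+s)}\big(dd^c|\Phi|^2\big)^p,$$

where $C$ is an absolute constant.

*Proof.* Choose a smooth convex $\chi\ge0$ that vanishes on $(-\infty,\tau]$, is at least $1$ on $[\tau+s/2,\infty)$, and has $\chi''\le C/s^2$. Put

$$\phi=(V+4)\sum_{i=1}^q\big[\chi(-\mathrm{Re}\,\Phi_i)+\chi(\mathrm{Im}\,\Phi_i)+\chi(-\mathrm{Im}\,\Phi_i)\big].$$

Comparing one coordinate at a time gives

$$0\le dd^c\phi\le C(V+4)s^{-2}\,dd^c|\Phi|^2.\tag{A.1}$$

The function $u=\widetilde\max(v+2,\phi)$ is psh. It equals $v+2$ on $\Omega(\tau)$, where $\phi=0$. It equals $\phi$ outside $\Omega(\tau+s/2)$, where $\phi\ge V+4$. Thus $u-\phi$ has compact support in $\Omega(\tau+s)$. Positivity and Stokes' theorem give

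$$\int_{\Omega(\tau)}\big(dd^c(|\Phi|^2+v)\big)^p\le\int_{\Omega(\tau+s)}\big(dd^c(|\Phi|^2+u)\big)^p=\int_{\Omega(\tau+s)}\big(dd^c(|\Phi|^2+\phi)\big)^p.$$

Now apply (A.1) and (F1). ∎

### A.2 Main Proof of Theorem 4.2

**Step 1: Fix the architecture.** Delete heads with $W_V=0$ and relabel rows, so that all relevant indices are $O(P)$. There are then $P^{O(P)}$ choices of layer types, masks, output entry and positions of nonzero weights. This factor is within the claimed bound, so we fix one choice.

The weights and $\lambda$ form a vector $\theta\in[-B,B]^p$ with $p\le P+1$.

Evaluate each softmax column in three parts. First compute the largest logit by repeated use of $\max(a,b)=a+\mathrm{ReLU}(b-a)$. Next subtract it and exponentiate. Finally multiply by the reciprocal of the sum. Evaluate each normalization by applying $z^{-1/2}$ to $1+\sum_iy_i^2$.

On all $M$ inputs together, this computation has $K=O(L)$ rounds with at most $G=O(MP)$ gates each. A gate applies ReLU, $e^z$, $1/z$ or $z^{-1/2}$. Its input is a polynomial in $\theta$ and the outputs of earlier rounds. We include a last round that applies ReLU to $g(X_i)-c_i$ for each $i$.

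**Step 2: Randomize the thresholds.** Put

$$\delta=\frac{\gamma}{4nPB\Lambda},\qquad \eta=\frac{\delta}{2G}.$$

For each ReLU gate on each input, draw $t$ independently and uniformly from $[0,\delta]$. Replace the gate by $z\mapsto z\,\mathbf 1[z\ge t]$.

For real $\theta$, a computed maximum is at most the true maximum and within $n\delta\le1$ of it. Thus exponential gates receive $z\le1$, and reciprocal gates receive $z\ge1$.

Attention layers are unchanged, since softmax is invariant under shifts. Token-wise layers change by at most $PB\delta$. By Lemma A.1, each output changes by at most $\gamma/4$. Hence $\gamma$-separated networks take different branches in the last round, for every choice of thresholds.

Attach an affine function $a$ to each branch:

| Gate | Real inputs | $a(z)$ | Output |
|---|---|---|---|
| ReLU, upper branch | $z\ge t$ | $1+(z-t)/\eta$ | $z$ |
| ReLU, lower branch | $z<t$ | $1-(z-t)/\eta$ | $0$ |
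| Exponential | $z\le1$ | $2-z$ | $e^z$ |
| Reciprocal | $z\ge1$ | $z$ | $1/z$ |
| Inverse square root | $z\ge1$ | $z$ | $z^{-1/2}$ |

On the listed real inputs, $\log a(z)\in[0,\infty)$.

Call a complex $z$ *admissible* for a branch if $\log a(z)\in\Sigma_{1/2}$, using the principal logarithm. Then $\mathrm{Re}\,a>0$ and $|a|>e^{-1/2}$. On admissible inputs each output is holomorphic. ReLU outputs have modulus at most $|z|$, and all other outputs have modulus at most $e^2$.

For ReLU branches, $\delta+|z|\le C\delta|a|$ and $|a'|=1/\eta$. For the other gates, $\delta+|z|\le C|a|$ and $|a'|=1$. In every case,

$$|a'/a|^2\le\frac{C_2G^2}{\delta^2+|z|^2}\tag{A.2}$$

for an absolute constant $C_2$. A number $z$ can be admissible for both ReLU branches only if $|\mathrm{Re}\,z-t|<\eta$.

**Step 3: Define the complex domains.** A *history* $h$ of length $j$ chooses a branch for every gate in the first $j$ rounds. We define an open set $\Omega_h\subset\mathbb C^p$ and a holomorphic map $\Phi_h$ by induction on $j$.

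For the empty history, $\Phi_h$ has the $2p$ coordinates $\log(2\pm\theta_i/B)$. The set $\Omega_h$ consists of the points where all of them lie in $\Sigma_{1/2}$. On this set, $|\theta_i|\le3B$.

Given $h$, the inputs $z_\nu(\theta)$ of the next round are holomorphic on $\Omega_h$. For an extension $h'$, let $\Omega_{h'}\subset\Omega_h$ be the set where every $z_\nu$ is admissible for its chosen branch. Obtain $\Phi_{h'}$ by appending the coordinates $\log a_\nu(z_\nu)$ to $\Phi_h$.

Let $\Omega_h(\tau)$ be the set where all coordinates of $\Phi_h$ lie in $\Sigma_\tau$. We need two properties.

*Compactness.* For $\tau<1/2$, the set $\Omega_h(\tau)$ is relatively compact in $\Omega_h$. This is clear for the empty history. For a longer history the set is bounded, and by induction any limit point lies in the domain of the parent history. At that point, each new value $a_\nu(z_\nu)$ satisfies $|a_\nu|\ge e^{-\tau}$ and $|\arg a_\nu|\le\tau$ by continuity. The limit point therefore lies in $\Omega_h$.

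*Magnitude.* On $\Omega_h$, the next inputs satisfy $|z_\nu|\le R=(PB)^{O(L)}$. Indeed, the bounds in Step 2 show that complex attention coefficients and normalization factors are $O(1)$. Each completed layer therefore still satisfies $\|F(Z)\|\le(PB)^C(1+\|Z\|)$. The gate inputs within a layer are at most $(PB)^C(1+\|Z\|)^2$ in modulus.

Put $\tau_j=\frac38-\frac{j}{8K}$, and define the total volume

$$\mathcal V_j=\sum_{|h|=j}\ \int_{\Omega_h(\tau_j)}\big(dd^c|\Phi_h|^2\big)^p.$$

The initial domain is a product of planar domains, each of mass $O(1)$. Hence $\mathcal V_0\le p!\,C^p$.

**Step 4: Bound the growth in one round.** Let $l(z)=\log(1+|z|^2)$ and $v_0=l+l^2$. Differentiation gives

$$\partial_z\partial_{\bar z}v_0\ge\frac{1+2|z|^2}{(1+|z|^2)^2}\ge\frac1{1+|z|^2}.$$

Fix the thresholds of the first $j$ rounds and a history $h$ of length $j$. On $\Omega_h$, define

$$v=C_2G^2\sum_\nu v_0(z_\nu/\delta),$$

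where $\nu$ runs over the gates of round $j+1$. This function is psh and does not depend on the new thresholds. It satisfies $0\le v\le V=CG^3\log^2(R/\delta)$.

By (A.2), every extension $h'$ satisfies

$$dd^c|\Phi_{h'}|^2\le dd^c(|\Phi_h|^2+v)\quad\text{on }\Omega_{h'}.\tag{A.3}$$

Now fix $\theta\in\Omega_h$. Each new gate has two admissible branches with probability at most $2\eta/\delta=1/G$, and otherwise has at most one. These events are independent. The expected number of extensions $h'$ with $\theta\in\Omega_{h'}$ is thus at most $(1+1/G)^G\le e$.

By (A.3), (F1) and Tonelli's theorem,

$$\mathbb E\sum_{h'}\int_{\Omega_{h'}(\tau_{j+1})}\big(dd^c|\Phi_{h'}|^2\big)^p\le e\int_{\Omega_h(\tau_{j+1})}\big(dd^c(|\Phi_h|^2+v)\big)^p.$$

Apply Lemma A.2 with $s=1/(8K)$, sum over $h$, and iterate. We obtain

$$\mathbb E\,\mathcal V_K\le p!\,C^p\,(CVK^2)^{pK}.\tag{A.4}$$

**Step 5: Count the real histories.** Suppose that $\theta\in[-B,B]^p$ produces the complete history $h$. Let $q$ be the number of coordinates of $\Phi_h$. Then $\Phi_h(\theta)\in[0,\infty)^q$, so the ball of radius $\tau_K=1/4$ around this point lies in $\Sigma_{1/4}^q$.

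The initial coordinates make $\Phi_h$ an injective immersion. By the compactness property, the map $\Phi_h:\Omega_h(1/4)\to\Sigma_{1/4}^q$ is proper. Its image is therefore a closed complex submanifold. By (F3), the history $h$ contributes at least $16^{-p}$ to $\mathcal V_K$.

Separated networks have distinct histories by Step 2. Their number is thus at most $16^p\mathcal V_K$, for every choice of thresholds.

Finally, $\log(R/\delta)=O(L^2\log(PB/\gamma))$. Hence $\log(CVK^2)=O(\log(MP\log(B/\gamma)))$. Since $pK=O(PL)$, the theorem follows from (A.4). ∎

## B Proof of the Translation Theorem

### B.1 From Circuits to Attention

**Step 1: Reduce to sigmoids.** Let $\sigma(x)=1/(1+e^{-x})$. Since $\sigma''(1)\ne0$, Taylor's theorem gives

$$\frac{\sigma(1+hx)+\sigma(1-hx)-2\sigma(1)}{h^2\sigma''(1)}=x^2+O(h^2x^4).$$

Products follow from $4xy=(x+y)^2-(x-y)^2$. For the other nonlinear gates, use

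$$|x\,\sigma(x/h)-\mathrm{ReLU}(x)|\le h,\qquad |h^{-1}\sigma(x+\log h)-e^x|\le he^{2x}.$$

In the first expression, the product is replaced by the gadget above.

Thus each nonlinear gate has a gadget of $O(1)$ affine and sigmoid gates with the following properties. Its error is at most $\eta$ on inputs within distance $1$ of the true ones. Its coefficients are $(R/\eta)^{O(1)}$. Every path through it meets a sigmoid.

Every original gate is $4SR$-Lipschitz on these inputs. Taking $\eta=\epsilon/(8SR)^T$ makes the total error at most $\epsilon$. The resulting sigmoid circuit has size $O(S)$ and depth $O(T)$. A layered circuit stays layered after we pad the gadgets with identity gates.

**Step 2: Choose scales.** Treat the constant $1$ as an input available at every level. Give inputs and sigmoid gates the gain $\Gamma=1$. Give an affine gate $\sum_ic_ix_i$ the gain $\max(1,\max_i|c_i|\Gamma_i)$.

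A path of affine gates meets at most $T$ original coefficients and $O(1)$ gadget coefficients. The largest gain $A$ therefore satisfies $A\le(SR/\epsilon)^{O(T)}$.

We store a gate with value $x$ and gain $\Gamma$ as the constant row $(A/\Gamma)x\mathbf 1^\top$. We also keep a *marker* row $Ae_1^\top$. The rest of the simulation is exact.

**Step 3: Load and amplify the inputs.** A head with zero logits replaces each row by its mean. In particular, it copies constant rows.

A head with key row $e_j^\top$ and query row $\mathbf 1^\top$ replaces a row $y$ by the constant

$$\frac{\sum_iy_i+(e-1)y_j}{n+e}.$$

A linear combination of these two heads gives $y_j\mathbf 1^\top$. The first layer can thus produce $\mathbf 1^\top$ and every $X_{ij}\mathbf 1^\top$ with bounded weights.

Next consider a head whose key, query and value rows all equal $e_1^\top$. It outputs $e/(n+e)$ at the first token and $1/N$ elsewhere. Subtracting the mean of $e_1^\top$ leaves

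$$\Big(\frac e{n+e}-\frac1N\Big)e_1^\top,$$

which is nonzero. Two heads therefore reproduce the marker exactly. If the marker has amplitude greater than $1$, we divide by that amplitude in the key and query weights.

Use $t$ layers to multiply these $D+2$ rows by $A^{1/t}$ per layer. The weights are $O(A^{1/t})$.

**Step 4: Evaluate the gates.** Use one layer for each level of the sigmoid circuit.

One head with zero logits evaluates all affine gates of the level. Its weights $c_i\Gamma_i/\Gamma$ have magnitude at most $1$.

For a gate $\sigma(x)$, use a head with key $e_1^\top$, query $(x+\log n)\mathbf 1^\top$ and value $Ae_1^\top$. These rows are bounded-weight combinations of stored rows. The output is

$$A\,\frac{ne^x}{ne^x+n}\,\mathbf 1^\top=A\sigma(x)\mathbf 1^\top.$$

A last layer multiplies the output row by $\Gamma/A$.

With residual connections, we write each value into a fresh row. For a layered circuit, only the marker and the constant must be carried forward. This costs $O(1)$ weights per layer and needs no residual connection. Theorem 4.3(a) follows. ∎

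### B.2 From Attention to Circuits

**Lemma B.1 (Inverse square root).** For $m\ge3$, there is a layered circuit $G$ with $O(\log m)$ levels of constant size and height $2^{O(m)}$ such that

$$(1-2^{-m})\,x^{-1/2}\le G(x)\le x^{-1/2}\qquad\text{for }2^{-m}\le x\le2^m.$$

*Proof.* We maintain $G$ and $y=xG^2$, starting from $G=2^{-m/2}$. Initially $y\in[2^{-2m},1]$. Each step multiplies $G$ by a factor $g$ and $y$ by $g^2$.

Suppose that $y\in[\delta,1]$ with $\delta\le1/64$. Let $\pi$ equal $1$ below $\delta^{3/4}$, equal $0$ above $2\delta^{3/4}$, and be linear in between. Take $g=1+\delta^{-1/8}\pi(y)$. Then $yg^2\ge\delta^{3/4}$. If $g>1$, we also have $yg^2\le8\delta^{1/2}\le1$. After $O(\log m)$ such steps, $y\in[1/64,1]$.

From then on, take $g=(3-y)/2$. We have

$$0\le1-yg^2=(1-y)^2(4-y)/4\le(1-y)^2.$$

After $O(\log m)$ further steps, $y\in[1-2^{-m},1]$. Throughout, $G\le x^{-1/2}$, so the height is $2^{O(m)}$. ∎

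The values $G(x)^2$ and $xG(x)$ give reciprocals and square roots with relative error at most $2^{1-m}$.

**Lemma B.2 (Exponential).** For $m\ge3$, a circuit of size $O(\log^3m)$ and height $2^{O(m)}$ approximates $e^x$ within $2^{-m}$ on $[-2^m,0]$.

*Proof.* We follow the Brent–Salamin method. Put $\eta=2^{-m}/(1000m)$.

*The logarithm.* Gauss's formula [20, Ch. 1] states that, for $0<\kappa\le1$,

$$I(\kappa):=\int_0^\infty\frac{dt}{\sqrt{(t^2+1)(t^2+\kappa^2)}}=\frac{\pi}{2\,\mathrm{AGM}(1,\kappa)}.$$

Here AGM is the common limit of the iteration $(a,b)\mapsto((a+b)/2,\sqrt{ab})$.

The substitution $t\mapsto\kappa/t$ shows that $I(\kappa)$ is twice the integral over $[0,\sqrt\kappa]$. On that interval, $(1+t^2)^{-1/2}\in[1-\kappa,1]$. Hence

$$I(\kappa)=2\,\mathrm{arsinh}(\kappa^{-1/2})\,(1+O(\kappa))=\log(4/\kappa)+O(\kappa\log(4/\kappa)).$$

For $y\in[1/2,2]$, take $\kappa=2^{-q}y$, with $q$ a large constant multiple of $m$. Then $(q+2)\log2-I(\kappa)$ is within $\eta/2$ of $\log y$.

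One AGM step changes the ratio $\rho=b/a$ to $\rho'=2\sqrt\rho/(1+\rho)$. This satisfies $\rho'\ge\sqrt\rho$ and $1-\rho'\le(1-\rho)^2$. Thus $O(\log m)$ steps give relative accuracy $2^{-Cm}$ for any fixed $C$.

Compute the square roots and the final reciprocal by Lemma B.1, with a large constant multiple of $m$ as parameter. The AGM step is monotone and homogeneous, so relative errors at most add. Since $I(\kappa)=O(m)$, we obtain a circuit $\ell$ of size $O(\log^2m)$ with $|\ell(y)-\log y|\le\eta$ on $[1/2,2]$.

*Inversion.* Replace $x$ by $\max(x,-m)$. This changes $e^x$ by at most $2^{-m-1}$. Choose $2^s\in[16m,32m)$ and put $v=x/2^s\in[-1/16,0]$. Iterate

$$y_0=1,\qquad y_{j+1}=y_j\,(1+v-\ell(y_j)).$$

Put $e_j=|v-\log y_j|+\eta$. Since $|u-\log(1+u)|\le u^2$ for $|u|\le1/2$, we have $e_{j+1}\le e_j^2+2\eta$. By induction, $e_j\le8^{-2^j}+4\eta$ and $y_j\in[1/2,2]$.

After $O(\log m)$ steps, $e_j\le5\eta$. Squaring $s$ times gives $e^x$ within $320m\eta\le2^{-m-1}$. ∎

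**Proof of Theorem 4.3(b).** Take $m=\lceil CL^2\log(PB/\epsilon)\rceil$, so that $\log m=O(\omega)$.

Compute the linear maps, logits, maxima, ReLUs and weighted sums exactly. A residual addition is needed only in rows that a layer writes to. All of this takes size $O(P)$.

In each softmax column, subtract the largest logit and apply Lemma B.2. The resulting sum lies in $[1/2,2N]$, and Lemma B.1 gives its reciprocal. Use Lemma B.1 for the normalizations too. There are $O(P)$ such subcircuits, each of size $O(\omega^3)$.

For large $C$, all their arguments lie in the required ranges whenever $\|Z\|\le R_0+1$. On that ball, each layer has error at most $2^{-m}(PB)^{O(L)}\le\epsilon/\Lambda$. Lemma A.1 bounds the final error by $\epsilon$. The height is $2^{O(m)}$. ∎

## C Proof of the Approximation Rate

The middle inequality of Theorem 4.1 is immediate from the definitions.

### C.1 Lower Bound

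Fix a nonzero smooth bump $\varphi$ with $0\le\varphi\le1$, supported in $(0,1)^D$. For an integer $m\ge8$, put $a=cm^{-r}$ and

$$f_b(x)=a\sum_{z\in\{0,\dots,m-1\}^D}b_z\,\varphi(mx-z),\qquad b_z\in\{0,1\}.$$

For small $c$, all these functions lie in $\mathcal H^r$. By the Varshamov–Gilbert bound, at least $2^{m^D/8}$ of them have pairwise $L^1$ distance at least $c_1a$, where $c_1=\|\varphi\|_{L^1}/8$.

Suppose that $E_1(\mathcal T^+(P,L,B))<c_1a/4$. Choose an approximant for each of these functions and clip it to $[0,a]$. Clipping does not increase the error, so the clipped approximants have pairwise distance at least $c_1a/2$. Each pair then differs by at least $c_1a/4$ on a set of measure at least $c_1/4$.

There are at most $4^{m^D}$ pairs. By random sampling and a union bound, some $O(m^D)$ points meet all these sets.

Put $\gamma=c_1a/16$. Repeat each sample point with every level in $\gamma\mathbb Z\cap[0,a]$. Then $M=O(m^D)$, and the clipped approximants are pairwise $\gamma$-separated. The unclipped approximants are then separated too. Theorem 4.2 gives

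$$m^D\le CPL\log\big(mP\log(Bm)\big).$$

This implies $m^D\le C'PL\log(P\log B)$. Choose the least $m\ge8$ that violates this last inequality. For that $m$ the supposition fails, so $E_1\ge c_1cm^{-r}/4$. ∎

### C.2 Upper Bound

**Lemma C.1.** For integers $w,T\ge1$, every $f\in\mathcal H^r$ has a layered circuit with $O(T)$ levels of size $O(w)$, height $(2wT)^{O(1)}$, and uniform error $O\big((wT^2\log 2w)^{-r/D}\big)$.

*Proof.* We use one observation repeatedly. A continuous piecewise linear function of one variable with $O(wT)$ breakpoints can be evaluated in $O(T)$ levels of size $O(w)$: write it as a sum of ReLUs and keep a running total.

We take each such function to be constant beyond its extreme breakpoints. All breakpoints, values and slopes below are bounded by $(2wT)^{O(1)}$, and products are nested only to constant depth. This gives the height bound on the whole domain.

**Step 1: Quantize.** Put

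$$s=\big\lceil(T\log_2 2w)^{1/D}\big\rceil,\qquad u=\big\lceil(wT)^{1/D}\big\rceil,\qquad m=su.$$

Then $m^D\ge wT^2\log_22w$, and both $s$ and $u$ are $O(wT)$.

By Whitney's theorem [21, Ch. VI], $f$ extends to $\mathbb R^D$ with Hölder norm $O(1)$. For $z\in\mathbb Z^D$, define

$$F(z)=\big\lfloor m^rf\big((z-\mathbf 1)/m\big)\big\rfloor.$$

The forward differences $\Delta^\alpha F$ of order $|\alpha|=k$ are integers, bounded in magnitude by an integer constant $C_3$.

Newton's formula in one variable states that, for integers $j\ge0$ and $a\ge1$,

$$F(j)=\sum_{b<a}\binom jb\Delta^bF(0)+\sum_{0\le i<j}\binom{j-1-i}{a-1}\Delta^aF(i).$$

Apply it with order $k$ in the first coordinate. To each term $\Delta_1^bF$ with $b<k$, apply it with order $k-b$ in the second coordinate, and continue in this way. For a block index $\beta\in\mathbb Z^D$ and an offset $j\in\{0,\dots,s-1\}^D$, this gives

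$$F(s\beta+j)=\sum_{|\alpha|<k}\binom j\alpha\Delta^\alpha F(s\beta)+\sum_{|\alpha|=k}\ \sum_{i\in\{0,\dots,s-1\}^D}K_{\alpha,i}(j)\,\Delta^\alpha F(s\beta+i).\tag{C.1}$$

If $\nu$ is the last index with $\alpha_\nu>0$, then

$$K_{\alpha,i}(j)=\prod_{\mu<\nu}\binom{j_\mu}{\alpha_\mu}\mathbf 1[i_\mu=0]\ \cdot\ \binom{j_\nu-1-i_\nu}{\alpha_\nu-1}\mathbf 1[j_\nu>i_\nu]\ \cdot\prod_{\mu>\nu}\mathbf 1[j_\mu=i_\mu].$$

The binomial coefficients are polynomials of bounded degree. On integers, each indicator is a combination of $O(1)$ ReLUs. Thus each $K_{\alpha,i}(j)$ costs $O(1)$ gates.

**Step 2: Encode each block.** The second sum in (C.1) involves $O(T\log2w)$ bounded integers. Split them into $O(T)$ groups of $g=\max(1,\lfloor c\log2w\rfloor)$ entries, padding with zeros. For small $c$, a group has $Q=(2C_3+1)^g=O(\sqrt w)$ possible values.

Let $q_t\in\{0,\dots,Q-1\}$ describe group $t$, and put

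$$\theta_t=\sum_{t'\ge t}2q_{t'}\,(2Q)^{t-1-t'}\in[0,1].$$

Then $2Q\theta_t=2q_t+\theta_{t+1}\in[2q_t,2q_t+1]$. These intervals are separated for different values of $q_t$. Hence $\theta_{t+1}$ and all $g$ entries of group $t$ are piecewise linear functions of $\theta_t$, each with $O(Q)$ breakpoints.

Extracting one group and adding its terms to (C.1) takes $O(1)$ levels of size $O(gQ)=O(w)$. A block is therefore described by $O(1)$ real numbers: $\theta_1$ and the low-order differences. It is decoded in $O(T)$ levels.

**Step 3: Look up a grid value.** Suppose that $y$ is within $3/8$, in every coordinate, of some $z\in\{0,\dots,m+k\}^D$. Write $z=s\beta+j$.

Each $\beta_\mu$ is a piecewise linear function of $y_\mu$ with $O(u)$ breakpoints. Each $j_\mu$ is a piecewise linear function of $y_\mu-s\beta_\mu$ with $O(s)$ breakpoints.

Number the $O(wT)$ blocks by the integers $\sum_\mu\beta_\mu(u+k+1)^{\mu-1}$. Piecewise linear interpolation in this number retrieves the description of the block, and Step 2 decodes it. We thus compute $z$ and $F(z)$ exactly, in $O(T)$ levels of size $O(w)$.

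**Step 4: Interpolate.** Let $y=mx+\mathbf 1$. We can compute

$$\tau_\mu=\mathrm{dist}(y_\mu,\mathbb Z)=\mathrm{dist}\big(\mathrm{dist}(y_\mu,s\mathbb Z),\mathbb Z\big)$$

by composing functions with $O(u)$ and $O(s)$ breakpoints.

Let $\pi_0(\tau)$ equal $1$ for $\tau\le1/8$, equal $0$ for $\tau\ge3/8$, and be linear in between. Put $\pi_1=1-\pi_0$. The weights

$$\pi_b=\prod_\mu\pi_{b_\mu}(\tau_\mu),\qquad b\in\{0,1\}^D,$$

are nonnegative and sum to $1$.

If $\pi_b>0$, then $y-b/2$ is within $3/8$ of a grid point $z$. Apply Step 3 to $y-b/2+i$ for every $i\in\{0,\dots,k-1\}^D$. This returns $z$ and all the values $F(z+i)$.

Let $p_b$ be the tensor Lagrange interpolant of the values $m^{-r}F(z+i)$, evaluated at $y$. It costs $O(1)$ gates. Interpolation reproduces the Taylor polynomial of degree $k-1$, and $\|y-z\|_\infty\le1$. Hence $|p_b-f(x)|\le Cm^{-r}$ whenever $\pi_b>0$.

The circuit outputs $\sum_b\pi_bp_b$, whose error is at most $Cm^{-r}$ everywhere. ∎

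**Completion of the proof of Theorem 4.1.** Take $w=\lceil P/L\rceil$ and $T=\lfloor L/C\rfloor$, with $C$ large. Apply Theorem 4.3(a) to the circuit of Lemma C.1, with $t=T$ and accuracy $m^{-r}/2$.

The resulting network has at most $L$ layers and $P$ nonzero weights, each of magnitude $P^{O(1)}$. Its width and head count are $O(P/L)$. Its error is $O\big((PL\log(2P/L))^{-r/D}\big)$. ∎
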